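\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\No}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Illustration}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\begin{center}
{\LARGE\bfseries Exact and optimal pooling of multiply imputed data for conditional independence testing and causal discovery}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

{\large\bfseries ABSTRACT}

Constraint-based causal discovery can be applied to incomplete data by pooling each conditional independence test over $m$ imputed datasets. The pooling rules in use are approximations even in large samples, and it has been unclear how much any method can gain over test-wise deletion. In this paper, we construct a rule whose large-sample level is exactly $\alpha$ for every $m\ge2$, any number of degrees of freedom and arbitrary fractions of missing information. It needs only a routine for the complete-data test statistic. It also covers mixed data, where the analysis models contradict the imputation model. We determine the smallest effect that any generally valid pooling rule can detect, and show that the new rule attains it up to a universal constant. With $1+\log(1/\alpha)$ imputations, it is minimax optimal among all tests based on the incomplete data. In contrast, no valid rule for pooling graphs is consistent, and valid rules for pooling $p$-values lose an unbounded factor. For categorical variables missing completely at random, we obtain the optimal sample size for weak dependence in closed form. Test-wise deletion and the observed-data likelihood ratio test can both exceed it by a factor exponential in the size of the conditioning set.

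\textbf{Keywords:} minimax testing, missing values, multiple imputation, PC-algorithm, rotation test, test-wise deletion

\section{Introduction}

The PC-algorithm estimates a causal graph through a series of conditional independence tests (Spirtes et al., 2000). For incomplete data, Witte et al.\ (2021) compared two ways of performing these tests. Test-wise deletion keeps the records that are complete for the test at hand. Multiple imputation completes the data $m$ times and pools the results. Neither method was best throughout their simulations, and their paper leaves three questions open. Can one pool the $m$ estimated graphs instead of the tests? Can pooled tests be valid for mixed data, where no imputation model is compatible with all analysis models? And how much can be gained over test-wise deletion?

These questions lead to an older problem. The reference distributions of Rubin (1987), Li, Raghunathan and Rubin (1991) and Meng and Rubin (1992) are approximations, and the multi-parameter versions are derived by assuming that all tested parameters have the same fraction of missing information. Chan and Meng (2022) repaired several other defects of the likelihood ratio rule. The work closest to ours is Chan (2022), who dropped the assumption of equal fractions by estimating them from stacked datasets. The estimates are plugged into the reference distribution, so the level remains approximate for fixed $m$. For causal discovery, Robinson and Lall (2026) recently proposed a purpose-built test. To our knowledge, no general pooling rule has been shown to have the exact large-sample level for fixed $m$, or to have optimal power.

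In this paper, we give a rule with both properties (Theorems~\ref{thm:level} and~\ref{thm:power}) and use it to answer the three questions. The main step turns $m$ imputations into $m-1$ independent copies of the error of the pooled estimate. The fractions of missing information then never have to be estimated.

Several tools are borrowed. Evaluating the statistic on stacked datasets is due to Chan and Meng (2022) and Chan (2022). Rotation arguments go back to Dempster (1958), L\"auter (1996) and Langsrud (2005), and inference from very few resamples was studied by Lam (2022). For detecting a Gaussian mean with \emph{known} covariance we follow Baraud (2002), Ingster and Suslina (2003) and Laurent et al.\ (2012).

\subsection{Motivating example: one poorly observed stratum}

Suppose that $X\ind Y\mid\mathbf{Z}$ is tested at the 5\,\% level, where $X$, $Y$ and the three variables in $\mathbf{Z}$ are binary and independent. Let $Y$ be observed with probability $\pi$ in one of the eight strata, and let all other values be observed. The data are then missing at random. Even with a correct imputation model and $n,m\to\infty$, the Meng--Rubin rule rejects with probability
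\[
\Pb\left(\frac{\chi^2_1/\pi+\chi^2_7}{1/\pi+7}>1.938\right),
\]
which approaches $0.16$ as $\pi\to0$. Contrary to the guarantee quoted by Witte et al.\ (2021, Section 4.2), the nominal level can thus be exceeded. Proposition~\ref{prop:product} shows that the rejection rate can approach $1/2$ even if all conditioning variables are missing completely at random at the same rate.

\subsection{Outline}

Section~\ref{sec:background} describes the setting. Section~\ref{sec:rule} contains the pooling rule and the main results. In Section~\ref{sec:less}, we consider rules that use only graphs or $p$-values. Section~\ref{sec:twd} gives the comparison with test-wise deletion, and Section~\ref{sec:conclusions} concludes. All proofs are in the appendices.

\section{Background on multiple imputation and testing}
\label{sec:background}

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

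\subsection{The imputation model}

\textbf{Full data.} The $n$ records are independent copies of $\mathbf{V}$, with density proportional to $\exp\{\psi^\top T(\mathbf{v})\}$ with respect to some base measure. The family is minimal and the true value $\psi_0$ is an interior point. Examples are the Gaussian, multinomial and Conditional Gaussian (CG) families. Let $\mu_0=\E T$ and $\cI=\Var\,T$.

\textbf{Missingness.} Values are missing at random, and a record is complete with positive probability given $\mathbf{V}$. The mechanism is otherwise arbitrary and unknown. Let $O$ denote the observed part of a record together with its pattern, and put
\[
\cJ=\Var\,\E(T\mid O),\qquad G_n=n^{-1/2}\sum_{i=1}^n\{\E(T\mid O_i)-\mu_0\}.
\]
The matrix $\cJ$ is non-singular because $\E(T\mid O)=T$ for complete records.

\textbf{Proper imputation.} For $\ell=1,\dots,m$, the dataset $D_\ell$ is completed by independent draws from the conditional distributions under a parameter
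\begin{equation}
\label{eq:proper}
\psi_\ell=\psi_0+n^{-1/2}\big(\cJ^{-1}G_n+\cJ^{-1/2}\zeta_\ell\big)+o_P(n^{-1/2}).
\end{equation}
Here the $\zeta_\ell$ are standard normal vectors, independent of each other and of the data. This is the usual large-sample form of proper imputation (Wang and Robins, 1998). It holds for draws from the normal approximation around an efficient estimator. It also holds for posterior draws whenever the Bernstein--von Mises theorem applies.

\subsection{Conditional independence testing}

We consider statistics of the form $Q(D)=|D|\,g(\bar T(D))$. Here $|D|$ is the number of rows of the dataset $D$, $\bar T(D)$ is the sample mean of $T$, and $g$ is twice continuously differentiable near $\mu_0$. Examples for testing $X\ind Y\mid\mathbf{Z}$ are:
\begin{itemize}
\item Fisher's $z$-test, where $g$ is the squared $z$-transform of the partial correlation;
\item the $G^2$-test, where $g$ is twice the conditional mutual information;
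\item the CG-test (Andrews et al., 2018), where $Q=2(l_{XY\mathbf{Z}}-l_{X\mathbf{Z}}-l_{Y\mathbf{Z}}+l_{\mathbf{Z}})$ and each $l$ is a maximised CG log-likelihood.
\end{itemize}
We say that the \emph{null condition} holds if $g(\mu_0)=0$ is a local minimum of $g$ with non-zero Hessian. We then write $\frac12\nabla^2g(\mu_0)=H^\top H$, where $H$ has full row rank $k$. The model from which $Q$ was derived need not be true, and $Q$ need not be asymptotically $\chi^2$-distributed.

\subsection{Large-sample behaviour}

Under the null condition, define $x(D)=\sqrt n\,H(\bar T(D)-\mu_0)$, so that $Q(D)\approx\|x(D)\|^2$. The within-imputation, total and between-imputation variances are
\[
W=H\cI H^\top,\qquad \Sigma=H\cI\cJ^{-1}\cI H^\top,\qquad B=\Sigma-W.
\]
The eigenvalues of $\Sigma^{-1}B$ are the \emph{fractions of missing information}.

A local alternative is a parameter $\psi_0+h/\sqrt n$, for which we put $\theta=H\cI h$. Then $\|\theta\|^2$ is the limit of $n$ times the population value of $g$. A bound on the detectable $\|\theta\|^2$ is therefore a bound on the sample size needed for a given small effect.

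Let $\nu=m-1$, and let $D_1^*,\dots,D_\nu^*$ be independent bootstrap samples of $n$ rows from $D_1$. Apart from the resamples, the next lemma is a special case of known theory (Wang and Robins, 1998; Xie and Meng, 2017).

\begin{lemma}
\label{lem:limit}
Under the local alternative $h$, which may be zero, the vectors $x(D_\ell)$ and $x(D_j^*)$ converge jointly in distribution to
\begin{equation}
\label{eq:limit}
x_\ell=\theta+e_0+e_\ell,\qquad x_j^*=x_1+z_j.
\end{equation}
Here $e_0\sim\No(0,\Sigma)$, $e_1,\dots,e_m\sim\No(0,B)$ and $z_1,\dots,z_\nu\sim\No(0,W)$ are independent.
\end{lemma}

\section{Rotation pooling for constraint-based causal discovery}
\label{sec:rule}

\subsection{The pooling rule}

For two datasets with $n$ rows each, let $D\cup D'$ be the stacked dataset, and define
\[
\langle D,D'\rangle=Q(D\cup D')-\tfrac12Q(D)-\tfrac12Q(D').
\]
We extend this bilinearly to formal linear combinations of datasets.

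\begin{definition}[Rotation pooling]
Choose orthonormal vectors $a_1,\dots,a_\nu\in\mathbb{R}^m$, each with entries summing to zero. Put
\[
U_0=\frac1m\sum_{\ell=1}^mD_\ell,\qquad
U_j=\sqrt{1+\tfrac1m}\,\sum_{\ell=1}^ma_{j\ell}D_\ell+D_j^*-D_1\quad(j=1,\dots,\nu).
\]
Let $\Gamma$ be the $m\times m$ matrix with entries $\Gamma_{ij}=\langle U_i,U_j\rangle$, $0\le i,j\le\nu$. The pooled $p$-value is
\[
p=\Pb_\omega\big(\omega^\top\Gamma\omega\ge\Gamma_{00}\big),
\]
where $\omega$ is uniform on the unit sphere of $\mathbb{R}^m$.
\end{definition}

The rule takes $m(2m-1)$ evaluations of $Q$. It uses no parameter estimates, covariance matrices or degrees of freedom. For $m=2$, $p$ is the polar angle of the point $(\Gamma_{00}-\Gamma_{11},\,2|\Gamma_{01}|)$ divided by $180^\circ$.

\begin{theorem}
\label{thm:level}
Fix $m\ge2$ and let $n\to\infty$. Under the null condition, $p$ converges in distribution to the uniform distribution on $[0,1]$. If $g(\mu_0)>0$, then $p\to0$ in probability.
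\end{theorem}

A proof is given in Appendix~\ref{app:level}. In each $U_j$ with $j\ge1$, the contrast supplies the variance $(1+1/m)B$ and the resample supplies $W$. Their sum is exactly the variance of $U_0$.

\subsection{Incompatible analysis models and the PC-algorithm}

Margins of a CG-distribution are in general not CG, so the analysis models of different CG-tests contradict each other. Theorem~\ref{thm:level} is not affected by this. Every CG-statistic is a function of cell counts, sums and cross-products, and these are linear in the sufficient statistic of the CG-model for all variables.

By a \emph{CG-network} we mean a directed acyclic graph (DAG) model in which discrete nodes have only discrete parents, and each continuous node follows a Gaussian linear regression within each configuration of its discrete parents.

\begin{corollary}
\label{cor:pc}
Let $\mathbf{V}$ follow a Gaussian, multinomial or CG-network on a DAG $\mathcal{D}$, with positive cell probabilities and residual variances. Impute from the corresponding saturated family and use the corresponding test. Assume that $g(\mu_0)>0$ whenever $X$ and $Y$ are d-connected given $\mathbf{Z}$. If $\mathcal{D}$ has $M$ non-adjacent pairs, then PC with rotation pooling at level $\alpha$ returns the true equivalence class with probability at least $1-M\alpha-o(1)$.
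\end{corollary}

For Gaussian and multinomial data, the assumption on $g$ is ordinary faithfulness.

\subsection{Power and the number of imputations}

Let $\alpha\le1/16$ and define
\[
L=\log(1/\alpha),\qquad \kappa=\nu\,(\alpha^{-2/\nu}-1),\qquad r(A,t)=\sqrt t\,\|A\|_F+t\,\|A\|.
\]
We always have $\kappa\ge2L$, and $\kappa\le7L$ if $\nu\ge L$. Power refers to the limit inferior as $n\to\infty$ under a local alternative.

\begin{theorem}
\label{thm:power}
Assume the null condition at $\psi_0$.
\begin{enumerate}
\item[(i)] Rotation pooling has power at least $0.9$ whenever $\|\theta\|^2\ge C\,r(\Sigma,\kappa)$.
\item[(ii)] Any sequence of tests based on the incomplete data, with asymptotic level at most $\alpha$ at $\psi_0$, has power at most $1/2$ at some alternative with $\|\theta\|^2\ge c\,r(\Sigma,L)$.
\item[(iii)] Consider any test based on the variables in~\eqref{eq:limit} whose level is at most $\alpha$ for all $W$ and $B$. For every $W$ and $B$, it has power at most $1/2$ at some $\theta$ with $\|\theta\|^2\ge c\,r(\Sigma,\kappa)$. If the level is required only for one known $W$, the same holds with $r(B,\kappa)$.
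\item[(iv)] Fix $\lambda>0$. Let $m\to\infty$, and then let $\Sigma$ vary so that $\|\Sigma\|/\|\Sigma\|_F\to0$. The smallest power of rotation pooling over $\|\theta\|^2=\lambda\|\Sigma\|_F$ tends to $\Phi\big(\lambda/\sqrt2-\Phi^{-1}(1-\alpha)\big)$, where $\Phi$ is the standard normal distribution function. No tests as in (ii) achieve a larger limit.
\end{enumerate}
\end{theorem}

A proof is given in Appendix~\ref{app:power}. By (i) and (iii), $r(\Sigma,\kappa)$ is the detection limit of pooling, for every $m$, $\alpha$, $W$ and $B$. By (i) and (ii), $1+L$ imputations suffice to match any test up to a constant, including tests that know the missingness mechanism. Conversely, $\kappa/L\to\infty$ if $\nu/L\to0$, so this order is necessary.

The number of imputations needed thus depends on the level, but not on the degrees of freedom. With the choice $\alpha=0.05/M$ suggested by Corollary~\ref{cor:pc}, it grows logarithmically in the number of variables.

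\section{Pooling graphs or $p$-values}
\label{sec:less}

Rotation pooling evaluates the statistic on stacked datasets. In this section, we show what is lost if only the results of $m$ separate analyses are used. Proofs are given in Appendix~\ref{app:less}.

\begin{proposition}
\label{prop:graphs}
Let $X$ and $Y$ be binary, with $Y$ missing completely at random. Run PC with the $G^2$-test at any fixed level on each $D_\ell$. Combine the $m$ graphs by any fixed, possibly randomised, rule. Suppose that under independence, an edge is reported with limiting probability at most $\alpha$, whatever the missingness rate. Then under every dependent distribution with positive cell probabilities, the edge is also reported with limiting probability at most $\alpha$.
\end{proposition}

Rules that use only the $m$ statistics or $p$-values include that of Li, Meng, Raghunathan and Rubin (1991) and the median rule of Eekhout et al.\ (2017).

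\begin{proposition}
\label{prop:pvalues}
Fix $m$, let $k$ be even and let $W=I_k$. For each $k$, consider a test based on $\|x_1\|^2,\dots,\|x_m\|^2$ whose level is at most $\alpha$ for all diagonal $B$ with $\|B\|\le3/2$. There are such a $B$ and a $\theta$ with $\|\theta\|^2=4k/9$ at which the power is at most $\alpha+o(1)$ as $k\to\infty$.
\end{proposition}

In the same setting, rotation pooling with two imputations detects $\|\theta\|^2$ of order $\sqrt k$. Valid pooling of $p$-values therefore costs a factor of order at least $\sqrt k$ in sample size.

\section{Test-wise deletion vs.\ multiple imputation}
\label{sec:twd}

In this section, $X,Y\in\{0,1\}$ and $\mathbf{Z}=(Z_1,\dots,Z_s)$, where $Z_i$ has $k_i\ge2$ categories. There are $N=\prod_ik_i$ strata. Values are missing completely at random, with an arbitrary distribution of patterns. For $S\subseteq\{1,\dots,s\}$, let $\pi_S$ be the probability that $X$, $Y$ and all $Z_i$ with $i\in S$ are observed. Let $\pi_*>0$ be the probability of a complete record, and define
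\[
d_S=\prod_{i\in S}(k_i-1),\qquad A_1=\sum_S\frac{d_S}{\pi_S},\qquad A_2=\Big(\sum_S\frac{d_S}{\pi_S^2}\Big)^{1/2}.
\]
Proofs for this section are given in Appendix~\ref{app:twd}.

\subsection{Large samples}

\begin{proposition}
\label{prop:product}
Consider the $G^2$-test with saturated multinomial imputation, at a distribution under which $X,Y,Z_1,\dots,Z_s$ are mutually independent.
\begin{enumerate}
\item[(i)] We have $W=I_N$, and $\Sigma$ has the eigenvalues $1/\pi_S$ with multiplicities $d_S$. In particular, $\|\Sigma\|_F=A_2$.
\item[(ii)] Let $X$ and $Y$ be complete, and let the $Z_i$ be binary and independently observed with probability $q\in(0,1)$. For every fixed $m\ge2$ and $\alpha$, the large-sample rejection rate of the Meng--Rubin rule tends to $1/2$ as $s\to\infty$.
\end{enumerate}
\end{proposition}

For fixed $\alpha$, rotation pooling thus detects all effects with $\|\theta\|^2$ of order $A_2$. Under test-wise deletion, $G^2$ has a $\chi^2_N$ limit with non-centrality $\pi_*\|\theta\|^2$, so it needs the order $\sqrt N/\pi_*$. The ratio satisfies
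\begin{equation}
\label{eq:gain}
1\le\frac{\sqrt N}{\pi_*A_2}\le\prod_{i=1}^s\Big(\frac{k_i}{k_i-1}\Big)^{1/2}.
\end{equation}
Hence the worst-case gain can be large only with many conditioning variables, and it can be largest when they have few categories.

The observed-data likelihood ratio test has non-centrality $\theta^\top\Sigma^{-1}\theta$. On the eigenspace belonging to $S=\{1,\dots,s\}$, this equals $\pi_*\|\theta\|^2$. Its worst-case power is therefore that of test-wise deletion, although it does better in other directions.

\begin{example}
In the setting of Proposition~\ref{prop:product}(ii), $A_2=(1+q^{-2})^{s/2}$ and $\sqrt N/\pi_*=(2q^{-2})^{s/2}$. The ratio is $\{2/(1+q^2)\}^{s/2}$. By Theorem~\ref{thm:power}(iv), it is asymptotically the exact factor by which test-wise deletion exceeds the optimal sample size. For $q$ near 1, the optimal test loses roughly the factor $q^{-s/2}$ relative to complete data, whereas deletion loses $q^{-s}$.
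\end{example}

\subsection{Finite samples}

The quantity $A_2$ also governs finite samples and dependent conditioning variables. For $K\ge1$, consider all distributions with $1/K\le N\,\Pb(\mathbf{Z}=\mathbf{z})\le K$ for every $\mathbf{z}$. Let $n^*$ be the smallest sample size at which some test distinguishes
\[
X\ind Y\mid\mathbf{Z}\qquad\text{from}\qquad \E\,|\mathrm{Cov}(X,Y\mid\mathbf{Z})|\ge\varepsilon
\]
over this class, with both error probabilities at most $0.1$. The distribution of patterns is taken as known.

\begin{theorem}
\label{thm:finite}
If $\varepsilon^2\le\min\{A_2/A_1,\ 1/(512\log(40N))\}$, then
\[
c\,\frac{A_2}{\varepsilon^2}\le n^*\le CK^5\,\frac{A_2}{\varepsilon^2}.
\]
Every test that uses only the complete records needs at least $c\sqrt N/(\pi_*\varepsilon^2)$ records in total.
\end{theorem}

Without missing values, the rate is $\sqrt N/\varepsilon^2$, which is the small-$\varepsilon$ rate of Canonne et al.\ (2018). The upper bound is proved with a weighting statistic, not with imputation.

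\section{Conclusions}
\label{sec:conclusions}

In this paper, we showed that tests can be pooled over two or more imputations with exact large-sample level, and with optimal worst-case power. For causal discovery, this means that tests should be pooled rather than graphs, and that contradictory CG analysis models do not prevent valid pooling. For categorical data missing completely at random, the worst-case gain over test-wise deletion is the ratio in~\eqref{eq:gain}.

The results have limits. The guarantees for rotation pooling are asymptotic in $n$ for a fixed model, and we have not studied their accuracy by simulation. The imputation model must be correct and must contain the sufficient statistics of the tests, which excludes random forests and models with selected predictors. The resamples add Monte Carlo error, which vanishes as $m$ grows. If $W$ is known, little information is missing and $m$ is very small, other valid rules may be more powerful. Finally, the optimal sample size outside the range of Theorem~\ref{thm:finite} remains open.

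\appendix

\section{Level of rotation pooling}
\label{app:level}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
As values are missing at random, conditioning on $O$ is the same as conditioning on the observed values in the full-data model. For $\|\psi-\psi_0\|\le\eta$, Jensen's inequality gives
\[
\E_\psi(\|T\|^4\mid O)\le\E(\|T\|^4e^{\eta\|T\|}\mid O)\,\E(e^{\eta\|T\|}\mid O).
\]
For small $\eta$, the right-hand side is integrable by the Cauchy--Schwarz inequality. Averages of conditional moments up to order four therefore obey a uniform law of large numbers near $\psi_0$.

Let $h=0$ first, and put $\mathcal{M}=\cI-\cJ=\E\,\Var(T\mid O)$. The derivative of $\E_\psi(T\mid O)$ in $\psi$ is $\Var_\psi(T\mid O)$. Hence
\[
n^{-1/2}\sum_i\{\E_{\psi_\ell}(T\mid O_i)-\mu_0\}=G_n+\mathcal{M}\sqrt n(\psi_\ell-\psi_0)+o_P(1).
\]
Given the data and the $\psi_\ell$, the deviations of the imputed values of $T$ from their conditional means are independent. By Lyapunov's theorem, their normalised sums converge conditionally to independent $\No(0,\mathcal{M})$ vectors $\zeta'_\ell$. With~\eqref{eq:proper} and $G_n\to G\sim\No(0,\cJ)$, we obtain
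\[
\sqrt n(\bar T(D_\ell)-\mu_0)\to\cI\cJ^{-1}G+\mathcal{M}\cJ^{-1/2}\zeta_\ell+\zeta'_\ell.
\]
The first term has variance $\cI\cJ^{-1}\cI$. The other two have total variance $\mathcal{M}\cJ^{-1}\mathcal{M}+\mathcal{M}=\cI\cJ^{-1}\cI-\cI$.

By the same moment bound, the empirical covariance of $T$ in $D_1$ tends to $\cI$, and its empirical fourth moment is bounded in probability. So the vectors $\sqrt n(\bar T(D_j^*)-\bar T(D_1))$ converge conditionally to independent $\No(0,\cI)$ vectors. Multiplication by $H$ gives~\eqref{eq:limit}.

For general $h$, a Taylor expansion shows that the log-likelihood ratio of the incomplete data is
\begin{equation}
\label{eq:lan}
h^\top G_n-\tfrac12h^\top\cJ h+o_P(1).
\end{equation}
By Le Cam's third lemma (van der Vaart, 1998, Example 6.7), the only change is that $G$ has mean $\cJ h$. This adds $H\cI h=\theta$ to every limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
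Under the null condition, a Taylor expansion gives $Q(D)=\|x(D)\|^2+o_P(1)$ and $Q(D\cup D')=\frac12\|x(D)+x(D')\|^2+o_P(1)$ for all datasets involved. Hence $\langle D,D'\rangle=x(D)^\top x(D')+o_P(1)$. By Lemma~\ref{lem:limit}, $\Gamma$ converges in distribution to the Gram matrix of
\[
u_0=\frac1m\sum_\ell x_\ell,\qquad u_j=y_j+z_j,\qquad\text{where } y_j=\sqrt{1+\tfrac1m}\,\sum_\ell a_{j\ell}x_\ell.
\]
The $a_j$ are orthonormal contrasts, so these vectors are independent, with
\begin{equation}
\label{eq:u}
u_0\sim\No(\theta,\Sigma_m),\qquad u_1,\dots,u_\nu\sim\No(0,\Sigma_m),\qquad \Sigma_m=W+(1+\tfrac1m)B.
\end{equation}

If a symmetric matrix $\Gamma$ is not a multiple of the identity, then $\omega^\top\Gamma\omega$ has no atoms. Its survival function $F_\Gamma$ is then continuous, and the map $\Gamma\mapsto p$ is continuous at $\Gamma$. The limiting Gram matrix is almost surely of this kind, because $u_0^\top u_1\ne0$ almost surely. So $p$ converges in distribution to its value at the limiting matrix.

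For $\theta=0$, the $u_j$ are independent centred normal vectors with a common variance. Thus $\Gamma$ has the same distribution as $R^\top\Gamma R$, where $R$ is an independent, uniformly distributed orthogonal matrix. The $p$-value of $R^\top\Gamma R$ is $F_\Gamma(\omega^\top\Gamma\omega)$, where $\omega$ is the first column of $R$. Given $\Gamma$, this is uniform on $[0,1]$.

If $g(\mu_0)>0$, then every $\langle D,D'\rangle/n$ tends to $g(\mu_0)$, since all means $\bar T$ tend to $\mu_0$. The coefficients of $U_0$ sum to one and those of the other $U_j$ to zero. Hence $\Gamma/n\to\mathrm{diag}(g(\mu_0),0,\dots,0)$. The $p$-value is scale invariant, and it is continuous and zero at this matrix.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pc}]
With probability tending to one, all tests of d-connected triples reject. Then no true edge is deleted, and every recorded separating set is a d-separator.

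Label a non-adjacent pair so that $Y$ is not a descendant of $X$, and let $\mathbf{Z}$ be the parents of $X$. PC reaches the test of $X\ind Y\mid\mathbf{Z}$ unless the edge has already been deleted. For Fisher's $z$-test and the $G^2$-test, the null condition clearly holds. For the CG-test, there are three cases.
\begin{itemize}
\item If $X$ is continuous, $Q$ is the likelihood ratio statistic for two nested cell-wise regressions of $X$, and the smaller one is correct.
\item If $X$ and $Y$ are discrete, then so is $\mathbf{Z}$, and $Q=G^2$.
\item If $X$ is discrete and $Y$ continuous, then $\mathbf{Z}$ is discrete. Here $Q$ is the Gaussian likelihood ratio statistic for equal means and variances of $Y$ across the levels of $X$, within strata. These equalities hold, even though $Y$ need not be Gaussian within strata.
\end{itemize}
In each case $g\ge0$, $g(\mu_0)=0$ and the Hessian is non-zero. By Theorem~\ref{thm:level} and a union bound, all $M$ false edges are deleted with probability at least $1-M\alpha-o(1)$. Given the true skeleton and valid separating sets, the orientation steps are correct (Spirtes et al., 2000).
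\end{proof}

\section{Proof of Theorem~\ref{thm:power}}
\label{app:power}

By Appendix~\ref{app:level}, the power of rotation pooling can be computed from~\eqref{eq:u}. The limiting $p$-value has no atoms, since the distribution in~\eqref{eq:u} is absolutely continuous with respect to its version for $\theta=0$. Note that $\Sigma\preceq\Sigma_m\preceq2\Sigma$.

\subsection*{Part (i)}

Put $v=\|\Sigma\|_F+\|\Sigma\|^{1/2}\|\theta\|$ and $\sigma^2=u_0^\top\Sigma_mu_0$. Both $\Var\|u_0\|^2$ and $\E\sigma^2$ are at most $Cv^2$. Hence, with probability at least $0.95$,
\begin{equation}
\label{eq:good}
\|u_0\|^2\ge\tr\Sigma_m+\|\theta\|^2-Cv\qquad\text{and}\qquad\sigma\le Cv.
\end{equation}
Fix such a $u_0$. By Markov's inequality, it suffices to show that $\E(p\mid u_0)\le\alpha/20$.

Write $\omega$ as the normalisation of a standard normal vector $(\xi_0,\xi)\in\mathbb{R}\times\mathbb{R}^\nu$. The vector $u=\sum_{j\ge1}\xi_ju_j/\|\xi\|$ is $\No(0,\Sigma_m)$ and independent of $(\xi_0,\xi)$. Write $u_0^\top u=\sigma\xi'$, where $\xi'$ is standard normal. Expanding the square shows that $\omega^\top\Gamma\omega\ge\Gamma_{00}$ is equivalent to
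\begin{equation}
\label{eq:event}
\|u_0\|^2\le\|u\|^2+2\sigma\tau,\qquad\text{where }\tau=\xi_0\xi'/\|\xi\|.
\end{equation}

Let $a=\alpha/40$. Lemma 1 of Laurent and Massart (2000) states that
\[
\Pb\big(\|u\|^2>\tr\Sigma_m+2r(\Sigma_m,t)\big)\le e^{-t}.
\]
Hence $\|u\|^2\le\tr\Sigma_m+Cr(\Sigma,\kappa)$ except with probability $a$.

We claim that also $\tau^2\le C\kappa$ except with probability $a$. We use the Chernoff bound $\Pb(\|\xi\|^2\le t)\le(et/\nu)^{\nu/2}$.
\begin{itemize}
\item Let $\nu\le L$. Since $\E|\xi_0|^\nu\le\nu^{\nu/2}$, conditioning on $(\xi_0,\xi')$ gives $\Pb(\tau^2>t)\le(e\nu/t)^{\nu/2}$. This equals $a$ for $t=e\nu a^{-2/\nu}$, and $t\le C\kappa$ because $\alpha^{-2/\nu}\ge e^2$.
\item Let $\nu>L$. Each of the bounds $\|\xi\|^2\ge(\nu/e)(a/2)^{2/\nu}\ge c\nu$ and $|\xi_0\xi'|\le(\xi_0^2+\xi'^2)/2\le\log(2/a)$ fails with probability at most $a/2$. Together they give $\tau^2\le CL^2/\nu\le C\kappa$.
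\end{itemize}
By~\eqref{eq:good}, the event~\eqref{eq:event} therefore has probability at most $\alpha/20$ once $\|\theta\|^2>C\{r(\Sigma,\kappa)+\sqrt\kappa\,v\}$. As $\sqrt\kappa\,v\le r(\Sigma,\kappa)+r(\Sigma,\kappa)^{1/2}\|\theta\|$, this holds when $\|\theta\|^2/r(\Sigma,\kappa)$ exceeds a universal constant. \qed

\subsection*{Parts (ii) and (iv)}

For given $\theta$, take $h=\cJ^{-1}\cI H^\top\Sigma^{-1}\theta$. Then $H\cI h=\theta$, and two such choices satisfy $h^\top\cJ h'=\theta^\top\Sigma^{-1}\theta'$. Put a prior with finite support on $\theta$. By~\eqref{eq:lan}, the likelihood ratio $\Lambda_n$ of the mixture converges in distribution to the corresponding ratio $\Lambda$ for one observation from $\No(\theta,\Sigma)$.

Any test $\varphi$ satisfies $\E\varphi\Lambda_n\le t\,\E\varphi+1-\E\min(\Lambda_n,t)$. The limit superior of the average power is thus at most
\begin{equation}
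\label{eq:np}
\inf_{t>0}\{t\alpha+\E(\Lambda-t)_+\}\le(\alpha\,\E\Lambda^2)^{1/2},
\end{equation}
where we used $(\Lambda-t)_+\le\Lambda^2/(4t)$. Moreover, $\E\Lambda^2=\E\exp(\theta^\top\Sigma^{-1}\theta')$ for two independent draws from the prior.

Work in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_i$. Put $w_i^2=\lambda\sigma_i/\|\Sigma\|_F$ and $\theta_i=\pm w_i\sqrt{\sigma_i}$, with independent fair signs. Then $\|\theta\|^2=\lambda\|\Sigma\|_F$, $\sum_iw_i^4=\lambda^2$ and
\[
\E\Lambda^2=\prod_i\cosh(w_i^2)\le e^{\lambda^2/2}.
\]
For $\lambda=\sqrt L$, the bound~\eqref{eq:np} is at most $\alpha^{1/4}\le1/2$. The same bound holds for a single $\theta$ along a leading eigenvector with $\|\theta\|^2=L\|\Sigma\|/2$. The larger of these two values of $\|\theta\|^2$ is at least $r(\Sigma,L)/3$. This proves (ii).

For (iv), we have $\max_iw_i\to0$. With independent standard normal $\xi_i$,
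\[
\log\Lambda=\sum_i\big\{\log\cosh(w_i\xi_i)-\tfrac12w_i^2\big\}
=\sum_i\big\{\tfrac12w_i^2(\xi_i^2-1)-\tfrac1{12}w_i^4\xi_i^4\big\}+o_P(1).
\]
This converges to $\No(-\lambda^2/4,\lambda^2/2)$. The left-hand side of~\eqref{eq:np} is then asymptotically at most the Neyman--Pearson power for a normal shift of size $\lambda/\sqrt2$, which is the stated limit.

It remains to show that rotation pooling attains this limit. As $m\to\infty$, $m^{-1}\sum_ju_ju_j^\top\to\Sigma$ in probability. So the conditional distribution of $\sum_j\omega_ju_j$ tends to $\No(0,\Sigma)$, and the test compares $\|u_0\|^2$ with its true null quantile. Finally, $(\|u_0\|^2-\tr\Sigma)/(\sqrt2\|\Sigma\|_F)$ tends to $\No(0,1)$ for $\theta=0$, by Lyapunov's theorem. It tends to $\No(\lambda/\sqrt2,1)$ uniformly over the alternatives, because $\theta^\top\Sigma\theta\le\lambda\|\Sigma\|\|\Sigma\|_F=o(\|\Sigma\|_F^2)$. \qed

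\subsection*{Part (iii)}

The idea is that an unknown component of the variance can, by chance, fall almost entirely on the pooled estimate, where it looks like an effect.

Put $A=(1+1/m)B$. Observing~\eqref{eq:limit} is equivalent to observing
\[
u_0=\theta+y_0+z_0,\qquad y_1,\dots,y_\nu,\qquad z_1,\dots,z_\nu,
\]
where all $y_j\sim\No(0,A)$ and $z_j\sim\No(0,W)$ are independent. We prove the bound $c\,r(A,\kappa)$ for $A\ne0$, varying only $A$. This gives the second assertion. By symmetry, varying $W$ gives the bound $c\,r(W,\kappa)$. The first assertion follows because $r(\Sigma,\kappa)\le r(A,\kappa)+r(W,\kappa)$.

Let $\delta=320e^2\alpha^{1/\nu}$. If $\delta>1$, then $L/\nu\le C$ and hence $\kappa\le CL$. The priors from part (ii), applied to the sufficient statistic $u_0\sim\No(\theta,\Sigma_m)$, then give the result. So assume $\delta\le1$.

\textbf{A mixture of null distributions.} Let $w$ be a leading unit eigenvector of $A$. Of the two matrices
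\[
\frac{\sqrt\nu}{4\delta}\,\frac{A^2}{\|A\|_F}\qquad\text{and}\qquad\frac{\nu}{4\delta^2}\,\|A\|\,ww^\top,
\]
let $\Omega$ be the one with the larger trace $t$. Since $\nu/\delta^2\ge c\kappa$, we have $t\ge c\,r(A,\kappa)$. Suppose, for a contradiction, that the power exceeds $1/2$ whenever $\|\theta\|^2\ge t/48$.

Draw $v\sim\No(0,\Omega/m)$ and $\eta\sim\No(0,I_m)$ independently. Set $\theta=0$ and replace $y_j$ by $y_j+\eta_jv$ for $j=0,\dots,\nu$. Given $v$, this is the null distribution with $A+vv^\top$ in place of $A$. The overall rejection probability is therefore at most $\alpha$.

Write $\eta=\rho\omega$ with $\rho=\|\eta\|$, and let $P_{\rho,\omega}$ be the distribution of the observations given $(\rho,\omega)$. We restrict attention to $m/4\le\rho^2\le4m$. By the Chernoff and Markov inequalities, this event has probability at least $1-e^{3/4}/4-1/4>1/5$.

\textbf{One direction is an alternative.} For $\omega^\circ=(1,0,\dots,0)$, $P_{\rho,\omega^\circ}$ is the mixture of the alternatives $\theta=\rho v$, and $\E\|\theta\|^2\ge t/4$. A non-negative combination $V$ of independent $\chi^2_1$ variables with $\E V=1$ satisfies
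\[
\Pb(V\le x)\le e^{1/2}\,\E e^{-V/(2x)}\le\sqrt{ex}.
\]
With $x=1/12$, we get $\Pb(\|\theta\|^2\ge t/48)\ge1/2$. So the test rejects with probability at least $1/4$ under $P_{\rho,\omega^\circ}$.

\textbf{Nearby directions are similar.} The observations are a function of the modified $y_0,\dots,y_\nu$ and of independent noise. Along an eigenvector of $A$ with positive eigenvalue, the standardised $y_j$ have covariance $I_m+\gamma_i\omega\omega^\top$. Here the $\gamma_i$ are the eigenvalues of $(\rho^2/m)A^{-1}\Omega$ on the range of $A$. The formula for the Kullback--Leibler divergence of normal distributions gives
\[
\mathrm{KL}(P_{\rho,\omega^\circ}\,\|\,P_{\rho,\omega})\le\frac{1-\omega_0^2}{2}\sum_i\frac{\gamma_i^2}{1+\gamma_i}.
\]
The first choice of $\Omega$ has $\sum_i\gamma_i^2\le\nu/\delta^2$, and the second has $\sum_i\gamma_i\le\nu/\delta^2$. So the divergence is at most $\nu/2$ whenever $1-\omega_0^2\le\delta^2$.

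If $\beta$ is the rejection probability under $P_{\rho,\omega}$, then the divergence is at least $\frac14\log(1/\beta)-\log2$, by the data processing inequality. Hence $\beta\ge e^{-2\nu}/16$ for these $\omega$.

\textbf{Conclusion.} The variable $1-\omega_0^2$ is independent of $\rho$ and has the $\mathrm{Beta}(\nu/2,1/2)$ distribution, whose density is at least $x^{\nu/2-1}/4$. It is thus at most $\delta^2$ with probability at least $\delta^\nu/(2\nu)\ge(\delta/2)^\nu$. Altogether,
\[
\alpha\ge\frac15\Big(\frac\delta2\Big)^\nu\frac{e^{-2\nu}}{16}\ge\Big(\frac{\delta}{160e^2}\Big)^\nu=2^\nu\alpha,
\]
which is a contradiction. \qed

\section{Limits of pooling graphs or $p$-values}
\label{app:less}

\begin{proof}[Proof of Proposition~\ref{prop:graphs}]
Let $\beta$ be the probability that the rule reports an edge when all $m$ graphs contain it. Let $Y$ be observed with probability $\pi$. Under independence, Proposition~\ref{prop:product}(i) with $s=0$ gives $W=1$ and $B=1/\pi-1$. As $\pi\to0$, every $|x_\ell|$ in~\eqref{eq:limit} tends to infinity in probability, so all $m$ graphs contain the edge. Hence $\beta\le\alpha$. Under a fixed dependent distribution, all $m$ graphs contain the edge with probability tending to one. It is therefore reported with limiting probability $\beta$.
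\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pvalues}]
Group the coordinates into $k/2$ pairs. Under the alternative, let each pair have $B=\mathrm{diag}(0,4/3)$ and $\theta=(0,\sqrt{8/9})$. Under the null, let each pair have $\theta=0$ and $B=bI_2$, where $b=(8\pm2\sqrt7)/9<3/2$ with independent fair signs. Then $\E b=8/9$ and $\Var\,b=28/81$.

In both cases, $(\|x_1\|^2,\dots,\|x_m\|^2)$ is a sum of $k/2$ independent and identically distributed vectors with a Lebesgue density. A single coordinate with parameters $(\theta,b)$ contributes the mean $\theta^2+1+2b$ and the variance $2(1+2b)^2+4\theta^2(1+2b)$. Between two imputations, it contributes the covariance $2(1+b)^2+4\theta^2(1+b)$. For one pair, we obtain:
\[
\begin{array}{llll}
 &\text{null mixture}&\text{alternative}&\text{common value}\\[1mm]
\text{mean}&2+4\E b&1+\frac89+\frac{11}3&50/9\\[1mm]
\text{variance}&4\E(1+2b)^2+16\Var\,b&2+\frac{242}9+\frac{352}{27}&1132/27\\[1mm]
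\text{covariance}&4\E(1+b)^2+16\Var\,b&2+\frac{98}9+\frac{224}{27}&572/27
\end{array}
\]
Standardised sums of independent and identically distributed vectors with a density and a finite non-singular covariance converge to the normal distribution in total variation (Prokhorov's theorem; see Bally and Caramellino, 2016). The total variation distance between the two cases thus tends to zero. Under the null mixture, the rejection probability is at most $\alpha$.
\end{proof}

\section{Categorical variables missing completely at random}
\label{app:twd}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
(i) For each variable, take a basis of functions that contains the constant 1 and is orthonormal under the marginal distribution. Let $T$ consist of all non-constant products of these functions, so that $\cI$ is the identity. Conditioning on $O$ leaves a product unchanged if all its variables are observed, and makes it zero otherwise. Hence $\cJ$ is diagonal, with the corresponding observation probabilities as entries.

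The conditional mutual information equals $K_{XY\mathbf{Z}}-K_{X\mathbf{Z}}-K_{Y\mathbf{Z}}+K_{\mathbf{Z}}$, where each term is the Kullback--Leibler divergence of a margin from its value under $\psi_0$. To second order, twice such a divergence is the sum of the squared means of the products belonging to that margin. So $H$ selects the products that involve both $X$ and $Y$, which proves (i).

(ii) Meng and Rubin (1992) showed that their statistic is asymptotically equivalent to its Wald version, which in our notation is
\[
\|u_0\|^2\Big/\Big(N+\nu^{-1}\sum_{j=1}^\nu\|y_j\|^2\Big).
\]
For $N\nu>4$, it is referred to an $F$-distribution with $N$ and at least $N\nu$ degrees of freedom. The critical value is thus $1+O(N^{-1/2})$.

Let $\Delta$ be the numerator minus the denominator. The rule rejects when $\Delta$ exceeds a threshold of order $O_P(A_1/\sqrt N)$. The variable $\Delta$ is a centred combination of independent $\chi^2_1$ variables, with standard deviation at least $A_2$ and weights at most $2q^{-s}$ in absolute value. Now
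\[
\frac{q^{-s}}{A_2}=(1+q^2)^{-s/2}\to0,\qquad\frac{A_1}{\sqrt N A_2}=\Big(\frac{(1+q)^2}{2(1+q^2)}\Big)^{s/2}\to0.
\]
By the first limit, the standardised $\Delta$ is asymptotically normal. By the second, the standardised threshold tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Norms, inner products and kernels refer to the uniform distribution on the strata. Let $\{\phi\}$ be a product basis as above. Write $\pi_\phi=\pi_S$ if $\phi$ involves exactly the variables in $S$. There are $d_S$ such functions, and their squares sum to $d_S$ at every $\mathbf{z}$. The positive semi-definite kernel
\[
\Psi(\mathbf{z},\mathbf{z}')=\sum_\phi\phi(\mathbf{z})\phi(\mathbf{z}')/\pi_\phi
\]
therefore satisfies $\|\Psi\|_F=A_2$ and $|\Psi(\mathbf{z},\mathbf{z}')|\le A_1$.

\textbf{Upper bound.} Put $f_{xy}(\mathbf{z})=N\,\Pb(x,y,\mathbf{z})\le K$ and $F=f_{00}f_{11}-f_{01}f_{10}$. Then
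\[
F(\mathbf{z})=\{N\,\Pb(\mathbf{z})\}^2\,\mathrm{Cov}(X,Y\mid\mathbf{z}).
\]
So $F=0$ under the null, and $\|F\|\ge\varepsilon/K$ under the alternative.

Take four independent subsamples of size $n$. In each, let $\hat f_{xy}$ be the average of
\[
1\{X=x,Y=y\}\sum_\phi\frac{R_\phi}{\pi_\phi}\,\phi(\mathbf{Z})\,\phi,
\]
where $R_\phi$ indicates that $X$, $Y$ and the variables in $\phi$ are observed. This estimator is unbiased. For any $b=\sum_\phi b_\phi\phi$, conditioning on the pattern and using $f_{xy}\le K$ gives $\Var\langle\hat f_{xy},b\rangle\le(K/n)\sum_\phi b_\phi^2/\pi_\phi$. Hence the covariance of $\hat f_{xy}$ is at most $(K/n)\Psi$ in the positive semi-definite order.

Let $\hat F=\hat f^{(1)}_{00}\hat f^{(2)}_{11}-\hat f^{(1)}_{01}\hat f^{(2)}_{10}$, where superscripts denote subsamples, and let $\Xi$ be its covariance. The error $\hat F-F$ is a sum of six centred terms.
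\begin{itemize}
\item Four are an estimation error times a function bounded by $K$. Each has a covariance of Frobenius norm at most $K^3A_2/n$.
\item Two are products of independent errors. By Schur's product theorem, each has a covariance bounded by $(K/n)^2$ times the entrywise square of $\Psi$. Its Frobenius norm is thus at most $K^2A_1A_2/n^2$.
\end{itemize}
The covariance of the sum is at most six times the sum of the covariances. So $\|\Xi\|_F\le36K^3A_2/n$ if $n\ge A_1$. Choose $n=\lceil3600K^5A_2/\varepsilon^2\rceil$, which is at least $A_1$ by assumption. Then $\|\Xi\|_F\le\varepsilon^2/(100K^2)$.

Let $\hat F'$ be the same estimator from the other two subsamples. The statistic $\langle\hat F,\hat F'\rangle$ has mean $\|F\|^2$ and variance $2\langle F,\Xi F\rangle+\|\Xi\|_F^2$. By Chebyshev's inequality, rejecting when it exceeds $\varepsilon^2/(2K^2)$ gives error probabilities below $0.1$.

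\textbf{Lower bound.} Let $\rho=16\varepsilon$ and $b=\sum_\phi b_\phi\phi$, where $b_\phi=\pm\rho/(\pi_\phi A_2)$ with independent fair signs. Then $\|b\|=\rho$ and $\Var\,b(\mathbf{z})=\rho^2$ for every $\mathbf{z}$.

Khintchine's inequality gives $\E\|b\|_1\ge\rho/\sqrt3$. As $\|b\|_1\le\rho$, it follows that $\Pb(\|b\|_1\ge\rho/4)\ge0.3$. Hoeffding's inequality gives $\Pb(\max|b|>1)\le2Ne^{-1/(2\rho^2)}\le0.05$. We condition on $\|b\|_1\ge\rho/4$ and $\max|b|\le1$, an event of probability at least $1/4$, and set
\[
\Pb_b(x,y,\mathbf{z})=\frac{1+(-1)^{x+y}b(\mathbf{z})}{4N}.
\]
Here $\mathbf{Z}$ is uniform and $\E|\mathrm{Cov}(X,Y\mid\mathbf{Z})|=\|b\|_1/4\ge\varepsilon$.

Take the uniform distribution as the null. The likelihood ratio of one incomplete record is $1+(-1)^{X+Y}\sum_\phi R_\phi b_\phi\phi(\mathbf{Z})$. For two independent draws $b$ and $b'$, the product of these ratios has null expectation $1+\gamma$, where $\gamma=\sum_\phi\pi_\phi b_\phi b'_\phi$. Before conditioning, $\gamma$ is a weighted sum of fair signs with variance $\rho^4/A_2^2$.

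The $\chi^2$-divergence of the mixture from the null, based on $n$ records, is therefore at most $16\,\E(e^{n|\gamma|}-1)$. By Hoeffding's inequality, this is below 1 if $n\rho^2/A_2\le c$. The total variation distance is then at most $1/2$, so the two error probabilities cannot both be at most $0.1$.

Using only complete records amounts to a mechanism that erases all other records entirely. This mechanism has $\pi_S=\pi_*$ for all $S$, so its value of $A_2$ is $\sqrt N/\pi_*$. The lower bound did not use the condition $\varepsilon^2\le A_2/A_1$, and the last assertion follows.
\end{proof}

\section*{References}
\small

Andrews, B., Ramsey, J.\ and Cooper, G.\,F.\ (2018). Scoring Bayesian networks of mixed variables. \emph{International Journal of Data Science and Analytics} 6, 3--18.

Bally, V.\ and Caramellino, L.\ (2016). Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22, 2442--2485.

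Baraud, Y.\ (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8, 577--606.

Canonne, C.\,L., Diakonikolas, I., Kane, D.\,M.\ and Stewart, A.\ (2018). Testing conditional independence of discrete distributions. \emph{Proceedings of the 50th ACM Symposium on Theory of Computing}.

Chan, K.\,W.\ (2022). General and feasible tests with multiply-imputed datasets. \emph{Annals of Statistics} 50, 930--948.

Chan, K.\,W.\ and Meng, X.-L.\ (2022). Multiple improvements of multiple imputation likelihood ratio tests. \emph{Statistica Sinica} 32, 1489--1514.

Dempster, A.\,P.\ (1958). A high dimensional two sample significance test. \emph{Annals of Mathematical Statistics} 29, 995--1010.

Eekhout, I., van de Wiel, M.\,A.\ and Heymans, M.\,W.\ (2017). Methods for significance testing of categorical covariates in logistic regression models after multiple imputation: power and applicability analysis. \emph{BMC Medical Research Methodology} 17, 129.

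Ingster, Y.\,I.\ and Suslina, I.\,A.\ (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Lam, H.\ (2022). A cheap bootstrap method for fast inference. arXiv:2202.00090.

Langsrud, \O.\ (2005). Rotation tests. \emph{Statistics and Computing} 15, 53--60.

Laurent, B., Loubes, J.-M.\ and Marteau, C.\ (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. \emph{Electronic Journal of Statistics} 6, 91--122.

Laurent, B.\ and Massart, P.\ (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics} 28, 1302--1338.

L\"auter, J.\ (1996). Exact $t$ and $F$ tests for analyzing studies with multiple endpoints. \emph{Biometrics} 52, 964--970.

Li, K.-H., Meng, X.-L., Raghunathan, T.\,E.\ and Rubin, D.\,B.\ (1991). Significance levels from repeated $p$-values with multiply-imputed data. \emph{Statistica Sinica} 1, 65--92.

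Li, K.-H., Raghunathan, T.\,E.\ and Rubin, D.\,B.\ (1991). Large-sample significance levels from multiply imputed data using moment-based statistics and an $F$ reference distribution. \emph{Journal of the American Statistical Association} 86, 1065--1073.

Meng, X.-L.\ and Rubin, D.\,B.\ (1992). Performing likelihood ratio tests with multiply-imputed data sets. \emph{Biometrika} 79, 103--111.

Robinson, T.\,S.\ and Lall, R.\ (2026). PAIR-CI: Calibrated conditional independence testing for causal discovery with incomplete data. arXiv:2605.04838.

Rubin, D.\,B.\ (1987). \emph{Multiple Imputation for Nonresponse in Surveys}. Wiley.

Spirtes, P., Glymour, C.\ and Scheines, R.\ (2000). \emph{Causation, Prediction, and Search}, 2nd edition. MIT Press.

van der Vaart,  A.\,W.\ (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wang, N.\ and Robins, J.\,M.\ (1998). Large-sample theory for parametric multiple imputation procedures. \emph{Biometrika} 85, 935--948.

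Witte, J., Foraita, R.\ and Didelez, V.\ (2021). Multiple imputation and test-wise deletion for causal discovery with incomplete cohort data. arXiv:2108.13331.

Xie, X.\ and Meng, X.-L.\ (2017). Dissecting multiple imputation from a multi-phase inference perspective: what happens when God's, imputer's and analyst's models are uncongenial? \emph{Statistica Sinica} 27, 1485--1594.

\end{document}
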